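# A Lower Bound for Randomized Kaczmarz with Minimal Dual Function Momentum on Spread Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zeng, Wang and Zhang recently equipped the randomized sparse Kaczmarz method with minimal dual function momentum. Their convergence bound contains a momentum term of unknown size. We determine how much this term can contribute for exact data, uniform sampling and the quadratic objective, on matrices whose range contains no vector concentrated on few coordinates.

Let $A$ have $m$ unit rows and least nonzero singular value $\sigma$, and let $1/L$ be the dual step size. For every delocalized right-hand side of order $\sigma$ times the solution norm, halving the error takes order
$$N_*=\frac{m+L}{\sigma^2}+\frac{\sqrt{mL}}{\sigma}$$
iterations, with probability close to one when the rank is large. The lower bound loses a polylogarithmic factor only when $L$ lies in a polylogarithmic window below $m$. The upper bound loses a logarithm only in the terms containing $L$. Plain randomized Kaczmarz needs $O(m/\sigma^2)$ iterations, so outside that window the momentum gains at most a constant factor on these systems. On very tall Gaussian systems it is slower by an unbounded factor. The lower bound extends to the sparse objective near a nondegenerate solution.

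## 1 Introduction

Kaczmarz methods solve the problem
$$\min_{x\in\mathbb R^n}\ \lambda\|x\|_1+\tfrac12\|x\|^2\quad\text{s.t.}\quad Ax=b \tag{1.1}$$
by sampling one row of $A\in\mathbb R^{m\times n}$ at a time. For $\lambda=0$ and unit rows, the randomized Kaczmarz (RK) method halves the error in $O(m/\sigma^2)$ iterations [11]. Its Nesterov acceleration needs $O(m/\sigma)$ iterations but requires an estimate of $\sigma$ [6].

The RaSK-MM method of [14] chooses its step size and momentum without such an estimate. Put $L=\|A\|^2+2\gamma$, where $\gamma\ge0$ is a parameter. Given the residual $r_k$, the dual step $v$ minimizes $\langle r_k,v\rangle+\frac L2\|v\|^2$ over the span of the previous step and a random coordinate vector. Writing $\Pi$ for orthogonal projection and $\mathcal S_\lambda$ for soft shrinkage, this reads
$$
\begin{aligned}
&x_k=\mathcal S_\lambda(A^Ty_k),\qquad r_k=Ax_k-b,\qquad v_k=y_k-y_{k-1},\\
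&g_k=\Pi_{\operatorname{span}\{e_{i_k},v_k\}}\,r_k,\qquad y_{k+1}=y_k-\theta_kg_k .
\end{aligned}\tag{1.2}
$$
Here $y_{-1}=y_0=0$, the $i_k$ are independent and uniform, $\theta_0=1$, and $\theta_k=1/L$ for $k\ge1$. The pseudocode in [14] switches to a fallback if a sampled residual is exactly zero. We keep (1.2) in that case too (see Remark 2.1).

For $\lambda=\gamma=0$ and full column rank, [14, Theorem 4.4] guarantees that $O(mL/\sigma^2)$ iterations halve the error. This is worse than RK by the factor $L$. The theorem also has a further descent term due to the momentum, and [14, Remark 4.3] suggests that this term may make the method faster than its momentum-free version. How large can the gain be?

We answer this for *spread* matrices and *slow* solutions (Definition 2.1). The results are as follows, with $\Lambda=\log(3m/\sigma)$.

- **(a)** For $\lambda=0$, every spread matrix of large rank and every slow solution, halving the error takes $\Omega(N_*)$ iterations, provided $L\le cm/\Lambda^3$ or $L\ge m$. For the remaining $L$, it takes $\Omega(N_*/\Lambda^3)$ (Theorem 4.1).
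- **(b)** For $\lambda=0$, every spread matrix and every solution, $O\big((m+\Lambda L)/\sigma^2+\sqrt{\Lambda mL}/\sigma\big)$ iterations suffice in expectation (Theorem 4.2).
- **(c)** For $\lambda>0$, the lower bound holds for suitable starting points near a nondegenerate solution, with the hypotheses imposed on the active columns (Corollary 4.3).
- **(d)** Tall row-normalized Gaussian matrices satisfy the hypotheses whenever the effective rank of the covariance is at least polylogarithmic. An example shows that the hypotheses cannot simply be dropped (Section 5).

### 1.1 The related work

**Adaptive momentum for Kaczmarz methods.** Minimal error momentum was introduced in [13] and extended to Bregman distances in [7]. Like [14], these papers prove upper bounds in which the gain from momentum depends on the unknown trajectory.

**Lower bounds for stochastic heavy ball.** Kidambi et al. [4] gave a least-squares instance on which heavy ball with fixed parameters is no faster than stochastic gradient descent; see also [2]. The closest result is that of Morwani et al. [9]. For fixed parameters and a fresh $N(0,\Sigma)$ row at each step, they bound the gap of the covariance recursion by $O(\lambda_{\min}(\Sigma)/\operatorname{tr}\Sigma)$, for every $\Sigma$. The arguments of [4, 9] use a linear recursion for second moments, which (1.2) does not have. Our bound concerns an adaptive nonlinear rule on a fixed matrix, allows many passes over the rows, and holds in probability. We know of no earlier lower bound for (1.2).

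**Reusing the last direction.** With a spherical direction in place of $e_{i_k}$, iteration (1.2) is the method of Meier et al. [8]. Cheng, Wu and Zhu [1] proved that its memory compensates for an overestimated smoothness constant. Their bound corresponds to $O(m\|A\|^2/\sigma^2)$ here, and Lemma 2.2(a) is an exact quadratic version of their estimate for the retained direction. Upper bounds for a related scheme appear in [3].

### 1.2 Organization

Section 2 fixes notation and collects basic facts. Section 3 shows that the momentum forgets old rows quickly. Section 4 proves the complexity bounds, Section 5 gives the examples, and Section 6 concludes.

## 2 Notation and Preliminaries

### 2.1 Notation

Except in Section 4.3, $\lambda=0$. We allow slightly more general data than [14]:
$$\tfrac12\le\|a_i\|\le1\ \text{ for every row},\qquad L\ge\max\{1,\|A\|^2\},\qquad 0<\theta_0\le1 .$$
Thus $\|A\|^2\le m$ and $\sigma^2\le m/\operatorname{rank}A$. The solution $\hat x\in\mathcal R(A^T)$ is scaled so that $\|\hat x\|=1$. The halving time is
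$$T=\min\{k:\|x_k-\hat x\|\le\tfrac12\}.$$

**Definition 2.1.** The matrix $A$ is *$\eta$-spread* if every $r\in\mathcal R(A)$ has at least $\eta m$ entries with $r_i^2\ge\eta\|r\|^2/m$. The solution $\hat x$ is *$\nu$-slow* if $b=A\hat x$ satisfies
$$\frac1m\sum_{i=1}^m\exp\Big(\frac{m\,b_i^2}{\nu\sigma^2}\Big)\le e .$$

The first condition is a form of Kashin's condition. It depends only on the column space. The second holds, for instance, when $b$ is a least left singular direction with sub-Gaussian entries. By Jensen's inequality it implies $\sigma^2\le\|b\|^2\le\nu\sigma^2$, so $\nu\ge1$.

In Sections 2–4, $A$ is $\eta$-spread, and $c,C,c_0,C_1,\dots$ are positive constants depending only on $\eta$. We write $\mathbb E_k$ for expectation given $i_0,\dots,i_{k-1}$.

Put $\theta=1/L$ and $B=\sqrt\theta A^T$. Then $\|B\|\le1$ and $\sqrt\theta/2\le\|Be_i\|\le\sqrt\theta$. For $k\ge1$ let $u_k=v_k/\|v_k\|$, with $u_k=0$ if $v_k=0$, and set
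$$h_k=\langle r_k,u_k\rangle u_k,\qquad \rho_k=r_k-h_k,\qquad d_k=g_k-h_k .$$
So $h_k$ is the inherited part of the step and $d_k$ is the new part. The following scalars are known before $i_k$ is drawn:
$$s_k=\|h_k\|^2,\qquad R_k=\|r_k\|^2/m,\qquad \kappa_k=\|Bu_k\|^2,$$
$$S_k=R_k+s_k,\qquad W_k=R_k+\kappa_ks_k,\qquad p_k=R_k/S_k,\qquad \omega_k=W_k/S_k .$$
If $r_k=0$, put $p_k=\omega_k=1$. Informally, $\kappa_k$ is the rate at which the momentum is damped, and $p_k$ is the rate at which new rows dilute it. We have
$$\max\{p_k,\kappa_k\}\le\omega_k\le\min\{1,\,p_k+\kappa_k\}.$$
When $k$ is fixed we drop it, and a subscript $i$ denotes an entry.

### 2.2 Probabilistic tools

Ville's inequality states that a nonnegative supermartingale ever exceeds $e^t$ times its initial value with probability at most $e^{-t}$. Combined with $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$, it gives the following standard bounds.

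**Lemma 2.1.** Let $\xi_l\in[0,1]$ be an adapted sequence, and let $\bar\xi_l$ be the mean of $\xi_l$ given the past. Each of
$$\sum\xi_l\ge\tfrac12\sum\bar\xi_l-t,\qquad\qquad \sum\xi_l\le2\sum\bar\xi_l+t$$
holds for all initial partial sums with probability at least $1-e^{-t}$.

### 2.3 The projected dual step

**Lemma 2.2.** Let $k\ge1$.

- **(a)** We have $r_{k+1}=r_k-B^TBg_k$, $\ \|Bg_k\|^2=\kappa_{k+1}\|g_k\|^2$ and $h_{k+1}=(1-\kappa_{k+1})g_k$. Also $\|g_k\|^2=s_k+\|d_k\|^2\le mR_k$ and $R_{k+1}\le4R_k$.
- **(b)** We have $\sum_{k\ge1}s_k\le\sum_{k\ge1}\|g_k\|^2\le L$. For $k<T$, $\ \sigma^2/(4m)\le R_k\le1$.
- **(c)** If $i_k=i$ and $|u_i|<1$, then $d_k=\rho_i(e_i-u_iu)/(1-u_i^2)$. In all cases $\|d_k\|^2\ge\rho_i^2$ and $\mathbb E_k\|d_k\|^2\le2R_k$.
- **(d)** The vectors $g_k$ and $r_k$ agree in coordinate $i_k$. Off that coordinate, $g_k$ is a scalar multiple of $g_{k-1}$.

*Proof.* Since $g_k$ is a projection of $r_k$, we have $\langle r_k,g_k\rangle=\|g_k\|^2\le\|r_k\|^2$. Hence $\langle r_{k+1},g_k\rangle=\|g_k\|^2-\|Bg_k\|^2$, and (a) follows. Likewise,
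$$\|x_{k+1}-\hat x\|^2=\|x_k-\hat x\|^2-\theta(2-\kappa_{k+1})\|g_k\|^2 .$$
Step $0$ does not increase the error, and $x_k-\hat x\in\mathcal R(A^T)$. This proves (b).

The vector $d_k$ is the projection of $\rho$ onto $e_i-u_iu$. This gives the formula in (c), and
$$\|d_k\|^2=\rho_i^2+u_i^2\|d_k\|^2\le\rho_i^2+u_i^2\|\rho\|^2 .$$
Averaging over $i$ completes (c). For (d), use the orthogonal spanning vectors $e_i$ and $v_k-\langle v_k,e_i\rangle e_i$. ∎

Call a time $1\le k<T$ *regular* if at least $\eta m/2$ entries satisfy $\rho_i^2\ge\eta R/4$. Since $r=\rho+h$ and $A$ is spread,
$$k\text{ irregular}\quad\Longrightarrow\quad h_i^2\ge\eta R/4\ \text{ for more than }\eta m/2\text{ indices }i. \tag{2.1}$$
Let $\zeta$ be the minimum of $T$ and the first irregular time.

**Remark 2.1.** Iteration (1.2) coincides with [14, Algorithm 1] at quantile $q=1$ on every run in which no sampled residual is exactly zero. Take unit rows, $\theta_0=1$ and $n\ge2$. For almost every $(A,\hat x)$ and all but countably many $\gamma$, a zero is sampled only if $i_1=i_0$, an event of probability $1/m$.

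Indeed, fix a finite index sequence with $i_1\ne i_0$. Generically, $r_0$ has no zero entry and $r_1$ vanishes only at $i_0$. Off a finite set, $r_k$ is a rational function of $\theta$. As $\theta\to0$, we have $r_k\to r_1$, and by induction $g_k$ tends to the restriction of $r_1$ to $\{i_1,\dots,i_k\}$. For $k\ge2$ it follows that
$$r_{k,i_0}/\theta\to-\sum_{j\ne i_0}n_j\langle a_{i_0},a_j\rangle r_{1,j},$$
with integers $n_j\ge0$ and $n_{i_1}>0$. This limit is generically nonzero, so no entry of $r_k$ vanishes identically in $\theta$.

## 3 The memory of the momentum

To beat RK, the step $g_k$ would have to combine many more than $L$ rows. We show that sampling noise prevents this. On average, the iteration nearly preserves the energy $W_k$ apart from damping, and the noise keeps this energy from staying small. Energy stored in $\kappa_ks_k$ damps the momentum, while energy stored in $R_k$ dilutes it. In either case old rows are forgotten.

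### 3.1 The one-step estimate

Define
$$Z_k=(Bh_k,\ r_k/\sqrt m),\qquad \hat Z_{k+1}=(Bg_k,\ r_{k+1}/\sqrt m).$$
Then $\|Z_k\|^2=W_k$. The vector $Z_{k+1}$ is obtained from $\hat Z_{k+1}$ by multiplying the first block by $1-\kappa_{k+1}$.

**Lemma 3.1.** Let $1\le k<T$ and $0<\delta\le\frac12$, and condition on the past. There is a random vector $\bar Z$, equal to $\hat Z_{k+1}$ with probability at least $1-1/(\delta m)$, whose mean $Y$ satisfies:

- **(a)** $\big|\|Y\|-\|Z\|\big|\le C\|Z\|\big(1/m+\sqrt{(\theta+\kappa)/m}\big)$.
- **(b)** $\mathbb E_k\|\bar Z-Y\|^2\le C(\theta+\delta\kappa)R$.
- **(c)** If $k$ is regular and $L\le cm$, then $\|\bar Z-Y\|^2\ge c\theta R$ with probability at least $\eta/4$.

*Proof.* With $i=i_k$, put $\bar d=\rho_ie_i+f$, where
$$f=\frac{\rho_iu_i}{1-u_i^2}(u_ie_i-u)\ \text{ if }u_i^2\le\delta,\qquad f=0\ \text{ otherwise}.$$
By Lemma 2.2(c), $\bar d=d_k$ for all but at most $1/\delta$ indices. Define
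$$\bar Z=\big(B(h+\bar d),\ (r-B^TB(h+\bar d))/\sqrt m\big).$$
From $\|Bf\|\le2|\rho_iu_i|(\sqrt\theta+\sqrt\kappa)$ and $\|\rho\|^2\le mR$ we obtain
$$\mathbb E_k\|Bf\|\le2(\sqrt\theta+\sqrt\kappa)\sqrt{R/m},\qquad \mathbb E_k\|Bf\|^2\le8\delta(\theta+\kappa)R. \tag{3.1}$$
Moreover, $\mathbb E_kB\bar d=B(r-h)/m+\mathbb E_kBf$ has norm at most $5\sqrt{R/m}$.

Write $Y=Z+J+Y'$ with
$$J=\Big(\frac{Br}m,\ -\frac{B^TBh}{\sqrt m}\Big),\qquad Y'=\Big(\mathbb E_kBf-\frac{Bh}m,\ -\frac{B^T\mathbb E_kB\bar d}{\sqrt m}\Big).$$
The key point is that $\langle J,Z\rangle=0$. Since $\|J\|^2\le W/m$, it follows that
$$\|Z\|\le\|Z+J\|\le(1+1/m)\|Z\|.$$
Bounding $Y'$ by the estimates above proves (a).

Part (b) follows from $\mathbb E_k\|\bar Z-Y\|^2\le2\,\mathbb E_k\|B\bar d\|^2$ and (3.1).

For (c), the first block gives
$$\|\bar Z-Y\|\ge\tfrac12\sqrt\theta\,|\rho_i|-\|Bf\|-5\sqrt{R/m}.$$
With probability at least $\eta/4$, both $\rho_i^2\ge\eta R/4$ and $\|Bf\|\le(16/\eta)\sqrt{R/m}$ hold. If $L/m$ is small, the first term then dominates. ∎

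### 3.2 The energy cannot stay small

For a small constant $c_0\le\frac18$, fixed in the next proof, put
$$s^*(N)=\frac{c_0\,\sigma^2N^{3/2}}{m\sqrt L}.$$
It is essential later that the exponent of $N$ exceeds one. The proof is a discrete form of the local time argument behind Tanaka's formula. Related small-ball estimates for martingales are in [5].

**Lemma 3.2.** Let $L\le c_0m$, and let $N\in[L,m]$ be an integer. Suppose that $2\le j<\zeta$ and $\min\{s_j,\sigma^2\}\le s^*(N)$. Then, with conditional probability at least $\frac12$,
$$\zeta<j+N\qquad\text{or}\qquad\sum_{l=j}^{j+N-1}\omega_l\ge\frac1{32}.$$

*Proof.* Put $s=s_j$. If $s=0$ then $\omega_j=1$, so assume $s>0$. Let $j^*$ be the first $l\ge j$ for which
$$l=j+N,\quad\text{or}\quad l=\zeta,\quad\text{or}\quad\sum_{a=j}^{l}\omega_a>\frac1{32},\quad\text{or}\quad\sum_{a=j}^{l-1}\|d_a\|^2>s .$$
For $j\le l<j^*$, Lemma 2.2 and $\max\{p_a,\kappa_a\}\le\omega_a$ give
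$$\frac s2\le s_l\le2s,\qquad W_l\le4s\,\omega_l,\qquad R_l\ge\underline R:=\frac{\max\{\sigma^2,s\}}{4m}. \tag{3.2}$$
In particular, $\sum_{j\le l<j^*}W_l\le s/8$.

Set $D=\sqrt{\theta s}$ and $M=s/N\le D^2$. Define
$$\phi(Z)=\sqrt{M+\|Z\|^2},\qquad\psi(x)=\frac{Dx}{D+x},\qquad F=\psi\circ\phi .$$
Then $0\le F\le D$, and $F$ is a $1$-Lipschitz function of $\|Z\|$. Fix $j\le l<j^*$ and apply Lemma 3.1 with $\delta=\frac12$. As $m\ge1/c_0$ is large, $\|Z_l\|/2\le\|Y\|\le2\|Z_l\|$. We pass from $\hat Z_l$ to $\hat Z_{l+1}$ in four steps.

1. Since $\psi$ is concave with $\psi(0)=0$,
$$F(Z_l)\ge(1-\kappa_l)F(\hat Z_l)\ge F(\hat Z_l)-D\omega_l .$$

2. Lemma 3.1(a), (3.2) and $\theta\ge1/m$ give
$$F(Y)\ge F(Z_l)-CD(\omega_l+1/m).$$

3. For $x,x'\ge0$, direct calculation gives
$$\psi(x')\ge\psi(x)+\psi'(x)(x'-x)-\frac{D(x'-x)^2}{(D+x)^2}.$$
Take $x=\phi(Y)$ and $x'=\phi(\bar Z)$. By Lemma 3.1(b), the last term has mean at most $CD(\theta R_l/D^2+\kappa_lR_l/W_l)\le CD\omega_l$. Therefore
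$$\mathbb E_lF(\bar Z)\ge F(Y)+\Gamma_l-CD\omega_l,\qquad \Gamma_l:=\psi'(\phi(Y))\big(\mathbb E_l\phi(\bar Z)-\phi(Y)\big).$$
Convexity of $\phi$ gives $\Gamma_l\ge0$.

4. We have $\mathbb E_lF(\hat Z_{l+1})\ge\mathbb E_lF(\bar Z)-2D/m$.

Sum these inequalities up to $j^*$. Using $0\le F\le D$, $\sum\omega_l\le1/32$ and $N\le m$, we get
$$\mathbb E_j\sum_{j\le l<j^*}\Gamma_l\le CD. \tag{3.3}$$

Suppose now that $W_l\le M$. Then $\|Y\|\le2\sqrt M$, so $\psi'(\phi(Y))\ge1/16$. On the ball of radius $3\sqrt M$, the Hessian of $\phi$ is at least $M\phi^{-3}I\succeq cM^{-1/2}I$. Together with convexity, this yields
$$\phi(\bar Z)-\phi(Y)-\langle\nabla\phi(Y),\bar Z-Y\rangle\ge cM^{-1/2}\min\{\|\bar Z-Y\|^2,M\}.$$
Since $\theta R_l\le M$, Lemma 3.1(c) gives $\Gamma_l\ge c\theta\underline R/\sqrt M$. By (3.3), the expected number of such $l\in[j,j^*)$ is at most
$$\frac{CD\sqrt M}{\theta\underline R}=\frac{4Cm\min\{s,\sigma^2\}}{\sigma^2\sqrt{\theta N}}\le4Cc_0N\le\frac N8,$$
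if $c_0$ is small enough.

The number of $l\in[j,j^*)$ with $W_l>M$ is at most $(s/8)/M=N/8$. Hence $\mathbb E_j(j^*-j)\le N/4$, and the first stopping condition occurs with probability at most $\frac14$. Also
$$\mathbb E_j\sum_{j\le l<j^*}\|d_l\|^2\le2\,\mathbb E_j\sum_{j\le l<j^*}R_l\le s/4,$$
so the fourth condition occurs with probability at most $\frac14$. Otherwise $j^*<j+N$ and the second or third condition holds. ∎

### 3.3 The old rows are forgotten

We first show that sustained damping forces dilution.

**Lemma 3.3.** Let $j\ge1$ be a stopping time and $t\ge1$. With probability at least $1-e^{-t}$, every $k$ with $j\le k<T$ satisfies
$$\sum_{l=j}^k\omega_l\le18\sum_{l=j}^kp_l+\log\frac{S_j}{S_k}+2t .$$

*Proof.* By Lemma 2.2, $S_{l+1}\le(1-\kappa_{l+1})S_l+\|d_l\|^2+4R_l$. Thus
$$\mathbb E_l\big[e^{\kappa_{l+1}}S_{l+1}\big]\le S_l+6eR_l\le e^{17p_l}S_l .$$
So $S_k\exp\sum_{l=j}^{k-1}(\kappa_{l+1}-17p_l)$ is a supermartingale. Apply Ville's inequality, and use $\omega_l\le p_l+\kappa_l$ and $\kappa_j\le t$. ∎

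Let $V(j,k)$ be the fraction of $\|g_k\|^2$ carried by coordinates outside $\{i_j,\dots,i_k\}$, with $V=0$ if $g_k=0$. Resampling a row overwrites its entry and can undo earlier dilution. The next lemma accounts for this.

**Lemma 3.4.** Let $1\le j\le k$, $\ k-j+1\le m/8$, $\ t\ge1$ and $C_1=64/\eta^3$. Then
$$\mathbb P\Big(k<T,\ \ \sum_{l=j}^kp_l\ge C_1t,\ \ V(j,k)>e^{-t}\Big)\le2e^{-t}.$$

*Proof.* Let $\tau_l=r_{l,i_l}^2/\|g_l\|^2\in[0,1]$, with $\tau_l=0$ if $g_l=0$. Let $O_l$ be the set of rows not sampled at times $l+1,\dots,k$. Call $l\in[j,k]$ *final* if $i_l\in O_l$. For a final $l$, Lemma 2.2(d) gives
$$\|(g_l)_{O_{l-1}}\|^2=\|(g_l)_{O_l}\|^2-\tau_l\|g_l\|^2\le(1-\tau_l)\|(g_l)_{O_l}\|^2 .$$
On $O_l$, the vector $g_k$ is a multiple of $g_l$. So the inequality between the outer terms also holds for $g_k$. For other $l$ we have $O_{l-1}=O_l$. Therefore
$$V(j,k)\le\exp\Big(-\sum_{l\text{ final}}\tau_l\Big). \tag{3.4}$$

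Let $l<T$. With conditional probability at least $\eta/2$, both $r_{l,i_l}^2\ge\eta R_l$ and $\|d_l\|^2\le4R_l/\eta$ hold. In that case $\tau_l\ge\eta^2p_l/4$, so $\mathbb E_l\tau_l\ge\eta^3p_l/8$. By Lemma 2.1, outside an event of probability $e^{-t}$, the first two conditions in the statement imply $\sum_{l=j}^k\tau_l\ge3t$.

Mark the times $l\in[j,k]$ with $\sum_{a=j}^{l-1}\tau_a<3t$, and give time $l$ the weight $\tau_l$. The marked weight is always at most $4t$, and it is at least $3t$ when $\sum_{l=j}^k\tau_l\ge3t$.

Let $\xi_l$ be the weight of the most recent earlier occurrence of row $i_l$ if that occurrence is marked, and $0$ otherwise. Then $\mathbb E_l\xi_l\le4t/m$. By Lemma 2.1, $\sum_{l=j}^k\xi_l\le2t$ outside an event of probability $e^{-t}$. This sum is the total weight of the marked times that are not final. The final times thus have weight at least $t$, and (3.4) applies. ∎

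**Proposition 3.5.** There is a constant $C_2$ with the following property. Let $L\le c_0m$, let $N\ge L$ be an integer, and let $t\ge1$. Put $Q=\lceil C_2t\rceil$ and $\ell=QN$, and assume $\ell\le m/8$. Let $\bar s>0$ satisfy
$$\min\{\bar s,\sigma^2\}\le s^*(N),\qquad 8m\bar s\le e^tN\sigma^2 .$$
Fix $j\ge2$ and $k=j+\ell-1$, and cut $[j,k]$ into $Q$ blocks of length $N$. Outside an event of probability $4e^{-t}$, the following holds. If $k<\zeta$ and at least half of the blocks start at a time $l$ with $s_l\le\bar s$, then $V(j,k)\le e^{-t}$.

*Proof.* Call a block *good* if it starts at a time $l<\zeta$ with $s_l\le\bar s$ and the conclusion of Lemma 3.2 holds for it. Apply Lemma 2.1 to the indicators of good blocks. Outside an event of probability $e^{-t}$, the hypotheses yield at least $Q/8-t$ good blocks. Since $k<\zeta$, each of them has $\sum\omega_l\ge1/32$.

By Lemma 3.4, it suffices to rule out $\sum_{l=j}^kp_l<C_1t$. Suppose that this inequality holds. Let $j'$ be the first block start with $s_{j'}\le\bar s$ and $p_{j'}\le\frac12$; this is a stopping time. Let $k'$ be the last time in $[j,k]$ with $p_{k'}\le1/N$.

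At most $2C_1t$ good blocks start before $j'$, and at most $C_1t+1$ blocks end after $k'$. For large $C_2$, both times therefore exist, and at least $Q/8-(3C_1+2)t$ good blocks lie in $[j',k']$.

We have $S_{j'}\le2\bar s$ and $S_{k'}\ge N\sigma^2/(4m)$, so $\log(S_{j'}/S_{k'})\le t$. Outside an event of probability $e^{-t}$, Lemma 3.3 now gives
$$\tfrac1{32}\big(Q/8-(3C_1+2)t\big)\le(18C_1+3)t .$$
This is false for large $C_2$. ∎

## 4 Convergence analysis

### 4.1 The lower bound

**Theorem 4.1.** In the setting of Section 2.1, let $A$ be $\eta$-spread and let $\hat x$ be $\nu$-slow. There are constants $c,C>0$, depending only on $\eta$, such that the following holds. If
$$L\le cm/\Lambda^3\qquad\text{or}\qquad L\ge m, \tag{4.1}$$
then for every $0<\varepsilon\le1$ the halving time of (1.2) satisfies
$$\mathbb P\Big(T\le\varepsilon\Big(\frac{m+L}{\sigma^2}+\frac{\sqrt{mL}}\sigma\Big)\Big)\le C\nu\Big(\varepsilon^{1/4}+\frac1{\operatorname{rank}A}\Big). \tag{4.2}$$
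For the remaining values of $L$, the same bound holds for $\mathbb P(T\le\varepsilon N_*/\Lambda^3)$.

*Proof.* Put $X=m/\sigma^2$, $\ \mu=\nu/X$ and $K=\lfloor\varepsilon N_*\rfloor$. Let $\chi_k=\langle g_k,b\rangle^2/\|g_k\|^2$, with $\chi_k=0$ if $g_k=0$.

*Step 1: reduction.* We have $\langle y_T,b\rangle=\langle x_T,\hat x\rangle\ge\frac12$. The first step contributes $\theta_0b_{i_0}^2$ to this inner product. That exceeds $\frac14$ with probability at most $4\mu\le4\nu/\operatorname{rank}A$. Otherwise $\theta\sum_{1\le k<T}|\langle g_k,b\rangle|\ge\frac14$. The Cauchy–Schwarz inequality and Lemma 2.2(b) then give
$$\sum_{1\le k<T}\chi_k\ge L/16. \tag{4.3}$$
Since $g_k$ is supported on $\{i_0,\dots,i_k\}$, we have $\mathbb E\chi_k\le\mu\min\{k+1,m\}$. Hence
$$\mathbb P(T\le K)\le4\mu+16\nu\min\Big\{\frac{K^2\sigma^2}{mL},\ \frac{K\sigma^2}L\Big\}.$$
This proves (4.2) if $L/\sigma^2$ or $\sqrt{mL}/\sigma$ is the largest of the three terms in $N_*$, which includes the case $L\ge m$. With $K=\lfloor\varepsilon N_*/\Lambda^3\rfloor$, it also proves the last assertion. It remains to treat $L\le cm/\Lambda^3$ with $K\le3\varepsilon X$.

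*Step 2: irregular times are unlikely.* Apply Proposition 3.5 with
$$N=\big\lceil(m\sqrt L/c_0)^{2/3}\big\rceil,\qquad\bar s=m,\qquad t=2\Lambda+\log(4/\eta).$$
Here $s^*(N)\ge\sigma^2$ and $e^t=36m^2/(\eta\sigma^2)$, so $\bar s$ is admissible. The inequality $s_l\le\bar s$ always holds. If $c$ in (4.1) is small, then $\ell\le C\Lambda(m^2L)^{1/3}\le\eta m/8$. The exceptional events for all $k<K$ have total probability at most $4Ke^{-t}\le1/m$.

Suppose that none of them occurs, and that $\zeta\le K$ and $\zeta<T$. The vector $h_\zeta$ is a multiple of $g_{\zeta-1}$. If $\zeta\le\ell+1$, it has at most $\ell+1$ nonzero entries. Otherwise, the proposition with $k=\zeta-1$ shows that all but $\ell$ of its entries have square at most $e^{-t}mR_\zeta<\eta R_\zeta/4$. Both cases contradict (2.1). Thus
$$\mathbb P(\zeta\le K,\ \zeta<T)\le1/m. \tag{4.4}$$

*Step 3: the memory is usually of order $L$.* For $a\ge0$ put
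$$N_a=2^a\lceil L\rceil,\qquad t_a=2(a+1),\qquad \ell_a=\lceil C_2t_a\rceil N_a\le C(a+1)2^aL .$$
Let $a^*$ be the first $a$ with $\ell_a>m/8$. For $a<a^*$, let $I_{k,a}$ be the set of rows sampled at times $\max\{0,k-\ell_a\},\dots,k$. Let $I_{k,a^*}$ contain all rows. Let $V_{k,a}$ be the fraction of $\|g_k\|^2$ outside $I_{k,a}$, and put $V_{k,-1}=1$.

Fix $0\le a<a^*$. For $k\le\ell_a$ we have $V_{k,a}=0$. For $k>\ell_a$ we apply Proposition 3.5 with $\bar s=s^*(N_a)$. This choice is admissible because $8c_0\sqrt{N_a/L}\le e^{t_a}$.

By Lemma 2.2(b), at most $L/\bar s$ times $l$ have $s_l>\bar s$. Each time is a block start in at most $Q$ of the windows. So the hypothesis on block starts fails for at most $2L/\bar s\le CX2^{-3a/2}$ values of $k$. With $\sum'$ denoting the sum over $1\le k<\min\{K,\zeta\}$, we obtain
$$\mathbb E{\sum}'V_{k,a}\le5Ke^{-t_a}+\min\{K,\,CX2^{-3a/2}\}\le CK^{1/4}X^{3/4}2^{-9a/8}. \tag{4.5}$$
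The final bound also holds for $a=-1$.

*Step 4: summation.* Split $g_k$ along the nested sets $I_{k,a}$. Two applications of the Cauchy–Schwarz inequality give
$$\chi_k\le2\sum_{a=0}^{a^*}(a+1)^2\,V_{k,a-1}\,\|b_{I_{k,a}}\|^2 .$$
For $a<a^*$, slowness and independence of the indices give $\mathbb E\exp(\|b_{I_{k,a}}\|^2/\mu)\le e^{\ell_a+1}$. Since $x_+\le e^x$,
$$\mathbb E\big(\|b_{I_{k,a}}\|^2-8\mu\ell_a\big)_+\le\mu e^{-\ell_a}.$$
For $a=a^*$ the left side is zero, because $\|b\|^2\le m\mu$. Combining this with (4.5),
$$\mathbb E{\sum}'\chi_k\le C\mu\sum_{a\ge0}(a+1)^2\Big(\ell_aK^{1/4}X^{3/4}2^{-9a/8}+Ke^{-\ell_a}\Big)\le C\nu L\varepsilon^{1/4}.$$
Markov's inequality, (4.3) and (4.4) now give $\mathbb P(T\le K)\le4\mu+1/m+C\nu\varepsilon^{1/4}$. ∎

### 4.2 The upper bound

**Theorem 4.2.** In the setting of Section 2.1, let $A$ be $\eta$-spread. For every $\hat x$ and every admissible $L$,
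$$\mathbb ET\le C\Big(\frac{m+\Lambda L}{\sigma^2}+\frac{\sqrt{\Lambda mL}}\sigma\Big).$$

*Proof.* Put $H=4mL/\sigma^2$ and $\alpha=1/L+\Lambda/m$. We must show that $\mathbb ET\le C(\alpha H+\sqrt{\Lambda H})$. Since $\mathbb E_k\|g_k\|^2\ge R_k$, Lemma 2.2(b) gives $\mathbb E(T-1)\le H$. This suffices for bounded $m$, so assume that $m$ is large.

For $k\ge2$ let $\hat W_k=\|\hat Z_k\|^2$ and $\hat S_k=R_k+\|g_{k-1}\|^2$. For a constant $\beta\le\frac18$ to be chosen, put
$$\hat U_k=\log\hat W_k-\beta\log\hat S_k,\qquad U_k=\log W_k-\beta\log S_k .$$
For $1\le k<T$, Lemma 2.2 gives $R_k/2\le\hat W_{k+1}\le\hat S_{k+1}\le5mR_k$. Hence $|\hat U_k|\le C\Lambda$ for $2\le k\le T$.

Fix $2\le k<T$ and let $z=\kappa s/W\in[0,1]$. Then $p=(1-z)\omega$ and $\kappa\ge z\omega$.

*Damping.* Let $\Delta=\|g_{k-1}\|^2-s=\kappa(2-\kappa)\|g_{k-1}\|^2\ge\kappa s$. Then
$$\hat U_k-U_k=\log(1+\kappa\Delta/W)-\beta\log(1+\Delta/S).$$
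If $\kappa\ge2\beta\omega$, concavity shows that the second term is at most half of the first. The difference is then at least $\frac12\log(1+\kappa z)\ge\omega z^2/4$.

If $\kappa<2\beta\omega$, then $\Delta\le6\kappa s$ and $z<2\beta$. The difference is then at least $-6\beta\kappa\ge-12\beta^2\omega$. In both cases,
$$U_k\le\hat U_k-\omega\,(z^2/4-13\beta^2). \tag{4.6}$$

*Growth of the energy.* Use $\log x\le x-1$ when $\bar Z=\hat Z_{k+1}$, and $\hat W_{k+1}\le5mW$ otherwise. Lemma 3.1(a,b) gives
$$\mathbb E_k\log\frac{\hat W_{k+1}}W\le\frac{\mathbb E_k\|\bar Z\|^2}W-1+\frac{1+\log5m}{\delta m}\le C\Big(\theta+\delta\omega+\frac\Lambda{\delta m}\Big). \tag{4.7}$$

*Dilution.* We have
$$R_{k+1}\ge R-2\sqrt{R/m}\,\|Bg_k\|\ge R-2(W+\|d_k\|^2)/\sqrt m .$$
For $m\ge16$ it follows that
$$\hat S_{k+1}\ge S\,(1-2\omega/\sqrt m)\,\big(1+\|d_k\|^2/(2S)\big).$$
If $k$ is regular, Lemma 2.2(c) shows that the logarithm of the last factor has mean at least $c_1p$, for a constant $c_1\le1$. If $k$ is irregular, (2.1) gives $p\le8/(\eta^2m)$. In both cases,
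$$\mathbb E_k\log(\hat S_{k+1}/S)\ge c_1p-4\omega/\sqrt m-C/m. \tag{4.8}$$

Combining (4.6)–(4.8) yields
$$\mathbb E_k\hat U_{k+1}\le\hat U_k-\omega\Big(\frac{z^2}4+c_1\beta(1-z)-13\beta^2-C\delta-\frac4{\sqrt m}\Big)+\frac{C\alpha}\delta .$$
The first two terms in the bracket sum to at least $c_1\beta/2$. Take $\beta=c_1/104$, then $\delta$ small and $m$ large. The bracket is then at least $c_1\beta/4$. With $\bar T=\mathbb E(T-2)_+\le H$, summation gives
$$\mathbb E\sum_{2\le k<T}\omega_k\le C(\alpha\bar T+\Lambda).$$
On the other hand, $1/\omega_k\le1+s_k/R_k$, so $\mathbb E\sum_{2\le k<T}1/\omega_k\le\bar T+H\le2H$. By the Cauchy–Schwarz inequality, $\bar T^2\le C(\alpha\bar T+\Lambda)H$. This implies the claim. ∎

**Remark 4.1.**

- **(a)** Suppose that $\eta$ and $\nu$ are constants, the rank is large, $L\le cm/\Lambda^3$ and $L\sigma^2\le m/\Lambda$. Then $T=\Theta(m/\sigma^2)$ with probability at least $0.9$. On each such system, the bound $O(mL/\sigma^2)$ can be improved by a factor of order $L$ and no more. The result is the complexity of RK, although an iteration of RaSK-MM costs $O(mn)$ operations instead of $O(n)$.
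- **(b)** The proof of Theorem 4.2 works from an arbitrary state at time $1$. Accuracy $2^{-j}$ therefore costs at most $j$ times the stated bound.

### 4.3 Extension to the sparse objective

Let $\lambda>0$, let $A$ have unit rows, and let $\hat x\neq0$ solve (1.1) with support $\Omega$. Assume that $\hat x$ is *nondegenerate*: there is $\hat y$ with $\hat x=\mathcal S_\lambda(A^T\hat y)$ and $|(A^T\hat y)_j|<\lambda$ for $j\notin\Omega$. Let $A_\Omega$ consist of the active columns. Denote its largest row norm by $\bar a$ and its least nonzero singular value by $\sigma_\Omega$. The full matrix $A$ need not be spread and may be underdetermined.

**Corollary 4.3.** Suppose that $A'=A_\Omega/\bar a$ has row norms at least $\frac12$, is $\eta$-spread, and has a $\nu$-slow unit vector $w=A_\Omega^Ty'$. Suppose that (4.1) holds for $A'$ and $L'=L/\bar a^2$. Start (1.2) at $y_{-1}=y_0=\hat y-ty'$, and let $T$ be the time at which $\|x_k-\hat x\|$ first halves. For all sufficiently small $t>0$ and all $0<\varepsilon\le1$,
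$$\mathbb P\Big(T\le\varepsilon\Big(\frac{m\bar a^2+L}{\sigma_\Omega^2}+\frac{\sqrt{mL}}{\sigma_\Omega}\Big)\Big)\le C\nu\Big(\varepsilon^{1/4}+\frac1{\operatorname{rank}A_\Omega}\Big).$$

*Proof.* For $y$ near $\hat y$, the error $\mathcal S_\lambda(A^Ty)-\hat x$ vanishes off $\Omega$ and equals $A_\Omega^T(y-\hat y)$ on $\Omega$. In this neighbourhood, $\tilde y_k=\bar a(y_k-y_0)/t$ follows the iteration of Section 2.1 with data $A'$, $w$, $L'$ and $\theta_0=\bar a^2$. That iteration does not depend on $t$ and is bounded over any fixed number of steps. So for small $t$, the iterates $y_k$ stay in the neighbourhood throughout the stated horizon. Now apply Theorem 4.1. ∎

**Remark 4.2.** Near $\hat y$, the exact-step sparse Kaczmarz method ERaSK [10] is RK applied to $A_\Omega$. It halves the error in $O(m\bar a^2/\sigma_\Omega^2)$ iterations. In the setting of Corollary 4.3, the momentum therefore gains at most a constant factor over an exact line search without momentum. This is consistent with Tables 3 and 6 of [14], where every iteration count of RaSK-MM lies between $0.95$ and $1.5$ times that of ERaSK. Those experiments start from zero, which the corollary does not cover.

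## 5 Examples

### 5.1 The Gaussian systems

**Corollary 5.1.** Let $A$ be obtained by normalizing $m$ independent $N(0,\Sigma)$ rows, where $\Sigma\succ0$ has condition number $\varkappa$. Let $\lambda=\gamma=0$. There are absolute constants $c,C>0$ such that the following holds if
$$m\ge Cn\qquad\text{and}\qquad\operatorname{tr}\Sigma/\|\Sigma\|\ge C\log^3(m\varkappa).$$
With probability at least $1-C/m$ over $A$, there is a solution $\hat x$ for which, with probability at least $0.9$ over the sampling,
$$c\Big(\frac{\operatorname{tr}\Sigma}{\lambda_{\min}(\Sigma)}+\sqrt{m\varkappa}\Big)\le T\le C\Big(\frac{\operatorname{tr}\Sigma}{\lambda_{\min}(\Sigma)}+\sqrt{m\varkappa\log(m\varkappa)}\Big).$$

*Proof.* Write $A=D\tilde A$, where $D$ is diagonal, $\tilde A=G\Sigma^{1/2}/\sqrt{\operatorname{tr}\Sigma}$, and $G$ is standard Gaussian. By standard Gaussian concentration and matrix deviation bounds [12], with probability at least $1-C/m$ the diagonal entries of $D$ lie in $[\frac34,\frac32]$, and
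$$\tfrac12\sqrt m\|x\|\le\|Gx\|\le2\sqrt m\|x\|,\qquad\|Gx\|_1\ge\tfrac12m\|x\|\qquad\text{for all }x.$$
Hence $\|r\|_1\ge\sqrt m\|r\|/8$ on $\mathcal R(A)$. By the Paley–Zygmund inequality, $A$ is $\frac1{256}$-spread. Also $\sigma^2\asymp m\lambda_{\min}(\Sigma)/\operatorname{tr}\Sigma$ and $L\asymp m\|\Sigma\|/\operatorname{tr}\Sigma$. So $\Lambda=O(\log(m\varkappa))$, and the first alternative in (4.1) holds.

Let $\hat x$ be the least right singular vector of $\tilde A$. By rotation invariance, the corresponding left singular vector is distributed, up to sign, as $z/\|z\|$ with $z\sim N(0,I_m)$. When $\|z\|^2\ge m/2$, we get $mb_i^2\le8\sigma^2z_i^2$. The variable $e^{z_i^2/8}$ has mean $2/\sqrt3$ and finite variance. By Chebyshev's inequality, $\hat x$ is $64$-slow with probability at least $1-C/m$. Theorems 4.1 and 4.2 now apply. ∎

For $\Sigma=I$, the halving time lies between $c(n+\sqrt m)$ and $C(n+\sqrt{m\log m})$. RK needs $O(n)$ iterations, so the momentum costs an unbounded factor as $m/n^2\to\infty$.

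For ill-conditioned $\Sigma$ with $\sigma\ll1$, the method needs $\Omega(m/\sigma^2)$ iterations. This exceeds the bound for accelerated RK [6] by a factor of order $1/\sigma$.

### 5.2 A system with a localized residual

Theorem 4.1 is false for an arbitrary matrix with its least singular vector as solution. Let $A=\operatorname{diag}(A_0,I_{m-2})$, where $A_0\in\mathbb R^{2\times2}$ has unit rows with inner product $1-m^{-3}$. Then $\sigma^2=m^{-3}$. Take $\gamma=0$, so that $L=2-\sigma^2$, and let $\hat x$ be the least right singular vector.

All residuals and steps are supported on the first two coordinates. From any state at a time $k\ge1$, consider three consecutive samples from $\{1,2\}$, stopping early if the residual vanishes.

1. Sample a row with nonzero residual. This makes $v\ne0$.
2. Sample a row $i$ with $e_i$ not parallel to $v$. Then $g=r$. Since $L$ is the top eigenvalue of $A_0A_0^T$, the next residual is a multiple of $e_1-e_2$.
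3. Sample such a row again. Then $g=r$ is an eigenvector of $AA^T$.

From then on $r_k$ is parallel to $v_k$. Hence $g_k=r_k$ whichever row is sampled, and the error contracts by $1-\sigma^2/L$ at every step. The three samples occur with probability at least $m^{-3}$. Therefore $\mathbb ET=O(m^3)$, whereas $N_*\ge m^4$. Step 2 in the proof of Theorem 4.1 excludes this kind of locking for spread matrices.

## 6 Conclusion

On spread systems with slow solutions, the quadratic RaSK-MM iteration halves the error in $(m+L)/\sigma^2+\sqrt{mL}/\sigma$ steps, up to logarithmic factors. In the regime of Remark 4.1(a), the estimate is sharp up to constants. The momentum can recover what the conservative step $1/L$ loses, but sampling noise limits its memory and prevents any further gain in order.

Our results do not cover noisy data, quantile sampling with $q<1$, or the phase of the sparse method before the support is identified.
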